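# Finite-Gain Output Containment of Heterogeneous Multiagent Systems Against Camouflage Attacks on the Twin Layer: How Many Leaders Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**—Digital twin schemes for resilient containment assume that camouflage attackers cannot enter the twin layer (TL). This paper asks how far that assumption can be relaxed. There are $M$ genuine leaders, and $f$ attackers pose as leaders on the TL. The leaders share an observable linear model of order $q$ with $p$ independent outputs, no decaying modes, and semisimple imaginary-axis eigenvalues. The containment error must be globally uniformly ultimately bounded, and the output speed of each follower may grow at most linearly with the states of the genuine leaders. First, we prove a lower bound on $M$, valid for every deterministic protocol, in terms of the observability indices. It shows that the classical condition $M>pf$ is insufficient whenever $q>p$. Second, we prove an upper bound in terms of invariant subspaces. It assumes exact communication, that every leader reaches every follower, and the usual regulation conditions, and it allows denial-of-service attacks of limited duration and actuation attacks with bounded derivative. Third, we determine the exact threshold for all models with $p\le3$, all with $q\le2p$, all with decoupled axes, and generic models of any dimensions. For generic models it is $M>\min\{q,2^p\}f$.

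## I. Introduction

Containment control of multiagent systems (MASs) steers the outputs of followers into the convex hull of the outputs of several leaders. The hull describes a safe region only if the leaders are genuine. In a camouflage attack, a hostile agent presents itself as an additional leader [1], [2].

Cui et al. [1] treated camouflage attacks together with denial-of-service (DoS), false-data injection (FDI), and unbounded actuation attacks. Their twin layer (TL) carries the leader model and the leader states to the followers, and their cyber-physical layer (CPL) tracks the resulting reference with a uniformly ultimately bounded (UUB) error. Camouflage is harmless there because the TL is assumed to be immune to it. More recently, Nematollahi et al. [3] obtained a two-layer design that needs no leader model, again with genuine leaders only. If attackers do enter the TL, the followers must rely on redundancy among the leaders.

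For stationary points in $\mathbb R^p$, the required redundancy is known. A point that lies in the genuine hull, whichever $f$ of the $M+f$ inputs are false, always exists if and only if $M>pf$. This fact underlies the work of Vaidya and Garg [4], Mendes and Herlihy [5], and Abbas et al. [6]. For dynamic networks, Yan and Wen [7] gave sufficient graph conditions for resilient containment of first- and second-order agents, and Rezaee et al. [8] considered one dynamic leader.

When leaders move, a safe point may exist at every instant and still move arbitrarily fast. A similar difficulty is familiar in mobile facility location [9]. For arbitrary families of compact convex sets in $\mathbb R^p$, Fefferman and Shvartsman [10] proved that Lipschitz selections obey a Helly-type theorem with the number $2^p$, which is optimal [11]. This does not settle the containment problem, because the leaders are confined to the $q$-dimensional trajectory space of a model that the TL knows. We have found no earlier result that determines how this model affects the threshold. The contributions are as follows.

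1. For every admissible leader model, we prove a lower bound on $M$ for followers with finite gain from leader size to output speed (Theorem 1). It holds on every graph and for every deterministic protocol.
2. Under reachability and regulation assumptions, we give a double-layer protocol that predicts the leaders modulo an invariant subspace and selects the remaining output directions by the theorem of [10] (Theorem 2).
3. We show that this protocol is optimal for four classes of models, including every model with at most three outputs (Theorem 3). For the aerial vehicles of [1, Example 2], one attacker requires exactly seven genuine leaders, whereas the stationary count gives four.

**Notations:** $\mathrm{co}$ denotes the convex hull, $\|\cdot\|$ the Euclidean norm, $B^+$ the pseudoinverse, and $D$ the time derivative. The $j$th component of $y\in\mathbb R^p$ is $y^j$. The indicator of a set $J$ is $\mathbf 1_J$. For $z:[0,1]\to\mathbb R^p$, let $\|z\|_*=\sup_t\|z(t)\|+\mathrm{Lip}(z)$, where $\mathrm{Lip}$ is the Lipschitz constant.

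## II. Preliminaries

### A. Graph Theory

The agents communicate over a fixed digraph. Its nodes are a set $\mathcal F$ of $N$ followers and a set $\mathcal S$ of sources, which have no incoming edges. A source *reaches* a follower if a directed path leads from the former to the latter.

### B. Lemmas and Definitions

**Lemma 1** (see [4], [5]). If $\xi_1,\dots,\xi_n\in\mathbb R^u$ and $n>(u+1)g$, then the sets $\mathrm{co}\{\xi_k:k\notin G\}$ with $|G|\le g$ have a common point.

Indeed, any $u+1$ of these sets share some $\xi_k$, so Helly's theorem applies.

**Lemma 2** ([10, Theorem 1.2]). Let $\Phi$ assign to each point of a pseudometric space a nonempty compact convex subset of $\mathbb R^d$, $d\ge1$, and let $\ell>0$. Suppose that on every set of at most $2^d$ points, $\Phi$ has an $\ell$-Lipschitz selection. Then $\Phi$ has a $\gamma\ell$-Lipschitz selection on the whole space, where $\gamma$ depends only on $d$.

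**Lemma 3** (Brunovský form [12], dual version). Let $\dot x=Sx$, $y=Rx$ be observable, with $x\in\mathbb R^q$, $y\in\mathbb R^p$, and $\operatorname{rank}R=p$. There are unique integers $1\le\nu_1\le\dots\le\nu_p$ with sum $q$ such that, after invertible linear changes of state and output,

$$\dot x^{j,r}=x^{j,r+1}+\ell_{j,r}(y),\qquad y^j=x^{j,0},\qquad 0\le r<\nu_j. \tag{1}$$

Here $x^{j,\nu_j}:=0$ and the $\ell_{j,r}$ are linear forms. The $\nu_j$ are the *observability indices*.

**Definition 1.** For such a pair, let $\sigma_j=\nu_1+\dots+\nu_j$ and $\sigma_0=0$, and define

$$\theta_0=\min\Big\{q,\ \min_{0\le j<p}2^{p-j}(1+\sigma_j)\Big\}, \tag{2}$$

$$\theta=\min\Big\{q,\ \min_{\mathcal V}2^{\dim R\mathcal V}(1+q-\dim\mathcal V)\Big\}, \tag{3}$$

where $\mathcal V$ ranges over the nonzero $S$-invariant subspaces of $\mathbb R^q$.

Using $\sigma_j\ge j$ in (2) and $\mathcal V=\mathbb R^q$ in (3), we obtain

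$$\theta_0\ge\min\{q,2p\},\qquad \theta\le\min\{q,2^p\}. \tag{4}$$

## III. System Setup and Problem Statement

### A. MAS Group Model

There are $M+f$ sources, with $M,f\ge1$. An unknown subset $\mathcal L\subset\mathcal S$ of size $M$ consists of genuine leaders. As in [1], the dynamics are

$$\dot x_k=Sx_k,\qquad y_k=Rx_k,\qquad k\in\mathcal L,$$

$$\dot x_i=A_ix_i+B_i(u_i+\chi_i),\qquad y_i=C_ix_i,\qquad i\in\mathcal F,$$

where $x_k\in\mathbb R^q$, all outputs lie in $\mathbb R^p$, and $\chi_i$ is an actuation attack. The followers share a clock, and each measures its own state.

**Assumption 1.** Every source reaches every follower.

**Assumption 2.** The leader model is observable, $\operatorname{rank}R=p$, and $\kappa:=\sup_{t\ge0}\|e^{-St}\|<\infty$.

**Assumption 3.** Each $(A_i,B_i)$ is stabilizable, and $\begin{bmatrix}A_i-sI&B_i\\C_i&0\end{bmatrix}$ has full row rank at every eigenvalue $s$ of $S$.

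**Remark 1.** The condition $\kappa<\infty$ means that the eigenvalues of $S$ have nonnegative real parts, as in [1], and that those on the imaginary axis are semisimple. Both leader models simulated in [1] satisfy Assumption 2. Assumptions 1 and 3 are used only for sufficiency. □

### B. Attack Descriptions

*1) Camouflage attacks:* A genuine leader sends $(S,R,x_k(t))$ on the TL. Each of the other $f$ sources sends arbitrary messages under its own label, or stays silent. The attackers may collude and may tell different neighbors different things.

*2) FDI attacks:* As in [1], these corrupt only CPL messages, which we do not use. Messages on the TL are transmitted exactly.

*3) DoS and actuation attacks:* These obey the following constraints from [1].

**Assumption 4.** In any interval of length $t$, the total time during which some link is denied is at most $T_0+t/\tau_a$, where $\tau_a>1$. Each $\chi_i$ is Lipschitz with $\|\dot\chi_i\|\le\bar d$.

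### C. Problem Statement

A *protocol* is any deterministic causal rule by which the followers generate messages and locally integrable inputs. It may use unlimited memory and may depend on $N,M,f,T_0,\tau_a$ and the source labels, but not on $\mathcal L$. Let

$$\mathcal H(t)=\mathrm{co}\{y_k(t):k\in\mathcal L\},\qquad \varrho(t)=\max_{k\in\mathcal L}\|x_k(t)\|.$$

**Problem FCCA** (Finite-gain Containment against Camouflage Attacks). Find a protocol and constants $b,L$ with the following property. For every $a>0$ there is $T(a)\ge0$ such that

$$\operatorname{dist}\big(y_i(t),\mathcal H(t)\big)\le b, \tag{5}$$

$$\|\dot y_i(t)\|\le L\big(1+\varrho(t)\big) \tag{6}$$

for all $i\in\mathcal F$ and almost all $t\ge T(a)$. This must hold for every $\mathcal L$ and all admissible attacks, whenever $\varrho(0)$ and all $\|x_i(0)\|$ and $\|\chi_i(0)\|$ are at most $a$.

**Remark 2.** Condition (5) is global UUB containment, and by continuity it holds for all $t\ge T(a)$. Condition (6) prevents attackers from forcing arbitrarily fast motion. The gain $L$ may be as large as the designer wishes. The fixed convex combinations tracked in [1] satisfy (6) with $L=\|RS\|$. Theorem 1 and the necessity part of Theorem 3 rely on (6). □

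## IV. Main Results

We first reduce impossibility to the existence of certain leader trajectories, and then construct them. Next, we design the protocol. Finally, we compare the two bounds. Throughout, $\mathcal W$ is the $q$-dimensional space of functions $t\mapsto Re^{St}\xi$ on $[0,1]$.

### A. Indistinguishable Camouflage Attacks

**Definition 2.** A finite-dimensional space $\mathcal X$ of smooth maps $[0,1]\to\mathbb R^p$ *has an $m$-trap* if there is a constant $c$ with the following property. For every $\delta>0$ there are $w_1,\dots,w_m\in\mathcal X$ with $\|w_l\|_*\le c$, times $t_1,\dots,t_m\in[0,1]$, and affine functions $\phi_1,\dots,\phi_m:\mathbb R^p\to\mathbb R$ such that

$$|\phi_k(w_l(t_k))|<\delta\quad\text{for } l\ne k, \tag{7}$$

$$\Big|\sum_{k=1}^m\phi_k(z(t_k))-1\Big|\le\delta\|z\|_*\quad\text{for every Lipschitz } z. \tag{8}$$

The $\phi_k$ act like barycentric coordinates of a simplex, but they are read at different times. This allows $m$ to exceed $p+1$.

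For a smooth $p\times p$ matrix function $H$ and $\mu\in(0,1]$, let

$$\mathcal W_{H,\mu}=\{t\mapsto H(t)w(\mu t):w\in\mathcal W\}.$$

If $\mathcal W_{H,\mu}$ has an $m$-trap, then so does $\mathcal W$: use the times $\mu t_k$ and the functions $y\mapsto\phi_k(H(t_k)y)$. The constants change only by fixed factors, since $z\mapsto H(\cdot)z(\mu\,\cdot)$ is bounded for $\|\cdot\|_*$ and maps the finite-dimensional space $\mathcal W$ onto $\mathcal W_{H,\mu}$.

**Lemma 4.** Let Assumption 2 hold, and let $\mathcal W$ have an $m$-trap with $m\le q$. If $M\le mf$, then Problem FCCA is not solvable.

**Proof.** Suppose that a protocol solves the problem with constants $b,L$. Fix $\delta>0$, take the data of Definition 2, and let $g_k$ be the gradient of $\phi_k$.

*Step 1: One more trajectory.* The functionals $w\mapsto g^{\mathrm T}w(t)$, with $g\in\mathbb R^p$ and $t\in[0,1]$, span the dual of $\mathcal W$. Since $m\le q$, the Gram determinant of the rows $g_k^{\mathrm T}Re^{St_k}$ is an analytic function of $(g_k,t_k)_{k=1}^m$ that is not identically zero. Hence an arbitrarily small change of the $g_k$ and $t_k$ makes these rows independent. A sufficiently small change preserves (7), and preserves (8) with $2\delta$ in place of $\delta$. By independence, there is $w_0\in\mathcal W$ with

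$$\phi_k(w_0(t_k))=0,\qquad k=1,\dots,m. \tag{9}$$

Write $w_l(t)=Re^{St}\xi_l$. By observability, $\|\xi_l\|\le c_1$ for $l\ge1$, with $c_1$ independent of $\delta$. No such bound is needed for $\xi_0$.

*Step 2: The attack.* Since $M+f\le(m+1)f$, we can partition $\mathcal S$ into possibly empty groups $G_0,\dots,G_m$ of size at most $f$. For $\Lambda\ge1$, set

$$a=\kappa\Lambda\Big(1+\max_{0\le l\le m}\|\xi_l\|\Big),\qquad T=T(a).$$

Let every source in $G_l$ behave exactly like a leader with state $\Lambda e^{S(t-T)}\xi_l$. All these states have norm at most $a$ at time zero. Let the followers start at zero, with no DoS or actuation attack.

For each $k=0,\dots,m$, this same run is admissible with some $\mathcal L\subset\mathcal S\setminus G_k$. Thus (5) and (6) hold for each of these choices. Fix a follower $i$ and put $z(t)=y_i(T+t)/\Lambda$ on $[0,1]$.

*Step 3: The contradiction.* For $k=0$ we have $\varrho(T+t)\le\Lambda c_1e^{\|S\|}$ on $[0,1]$. Therefore,

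$$\|z\|_*\le c_2:=b+L+(\|R\|+L)c_1e^{\|S\|},$$

and $c_2$ is independent of $\delta$ and $\Lambda$.

For $k\ge1$, (5) places $z(t_k)$ within $b/\Lambda$ of $\mathrm{co}\{w_l(t_k):0\le l\le m,\ l\ne k\}$. By (7) and (9),

$$\phi_k(z(t_k))\le\delta+\|g_k\|b/\Lambda.$$

Summing over $k$ and using (8) gives

$$1-2\delta c_2\le m\delta+\frac b\Lambda\sum_{k=1}^m\|g_k\|.$$

This fails if we choose first $\delta<1/(m+2c_2)$ and then $\Lambda$ large. ■

### B. Construction of Traps and the Lower Bound

Let $\lambda_1,\dots,\lambda_p$ be nonnegative integers such that

$$m_0=1,\qquad m_j=m_{j-1}+\lambda_j,\qquad \lambda_j\le m_{j-1}. \tag{10}$$

Grow a binary tree from a single root. At stage $j=1,\dots,p$, choose $\lambda_j$ of the current leaves and split each chosen leaf $J$ into two children $J^-$ and $J^+$. Label the final leaves $1,\dots,m_p$, and identify each node with the set of labels below it.

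For $0<\varepsilon\le1/2$, define amplitudes and time offsets by

$$h_0=1,\qquad \alpha_j=\varepsilon h_{j-1}^q,\qquad h_j=\varepsilon\alpha_j.$$

The root has time $0$. When $J$ is split at stage $j$, set $t_{J^-}=t_J$ and $t_{J^+}=t_J+h_j$. Let $\mathcal T_j$ be the set of times of the nodes split at stage $j$.

These times are sums of distinct subsets of $\{h_1,\dots,h_{j-1}\}$, and $h_l\le h_{l-1}/4$. Hence $\mathcal T_j$ consists of $\lambda_j$ points that are at least $h_{j-1}/2$ apart. All times in the tree lie in $[0,2\varepsilon^2]$.

We say that $\mathcal X$ *interpolates the tree* if there is $c$ such that, for all small $\varepsilon$ and all data $d_j:\mathcal T_j\to\mathbb R$, some $w\in\mathcal X$ satisfies

$$w^j=d_j\ \text{on }\mathcal T_j\ \ (1\le j\le p),\qquad \|w\|_*\le c\sum_{j=1}^p h_{j-1}^{-q}\max|d_j|. \tag{11}$$

A maximum over an empty set is read as zero.

**Lemma 5.** If $\mathcal X$ interpolates the tree, then it has an $m_p$-trap.

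**Proof.** For each label $l$, use (11) to choose $w_l$ such that

$$w_l^j(t_J)=\alpha_j\big(\mathbf 1_{J^+}(l)-\mathbf 1_{J^-}(l)\big) \tag{12}$$

whenever $J$ is split at stage $j$. Then $\|w_l\|_*\le cp\varepsilon\le1$ for small $\varepsilon$.

Assign the constant function $1$ to the root. When $J$ is split at stage $j$, define

$$\phi_{J^\pm}(y)=\tfrac12\big(\phi_J(y)\pm y^j/\alpha_j\big). \tag{13}$$

The $\alpha_j$ decrease, so induction gives $\mathrm{Lip}(\phi_{J^\pm})\le1/\alpha_j$. Since $h_j/\alpha_j=\varepsilon$, every Lipschitz $z$ satisfies

$$\big|\phi_{J^\pm}(z(t_{J^\pm}))-\phi_{J^\pm}(z(t_J))\big|\le\varepsilon\,\mathrm{Lip}(z). \tag{14}$$

Because $\phi_{J^+}+\phi_{J^-}=\phi_J$ and $t_{J^-}=t_J$, each split changes the sum of $\phi_J(z(t_J))$ over the current leaves by at most $\varepsilon\,\mathrm{Lip}(z)$. This sum is initially $1$. Hence the final leaves satisfy (8) once $m_p\varepsilon\le\delta$.

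Next, let $E_J=\max_l|\phi_J(w_l(t_J))-\mathbf 1_J(l)|$, which is zero at the root. We have

$$\tfrac12\big(\mathbf 1_J\pm(\mathbf 1_{J^+}-\mathbf 1_{J^-})\big)=\mathbf 1_{J^\pm},$$

so (12)–(14) give $E_{J^\pm}\le E_J/2+\varepsilon$. Thus $E_J\le2\varepsilon$ at every node, and (7) holds once $2\varepsilon<\delta$. ■

Stage $j$ asks for $\lambda_j$ degrees of freedom in the $j$th output, while the $j$th chain in (1) has only $\nu_j$. The next lemma uses a time-varying output frame to transfer unused degrees of freedom from earlier chains.

**Lemma 6.** Suppose that (10) holds and $\lambda_1+\dots+\lambda_j\le\sigma_j$ for every $j$. Then some $\mathcal W_{H,\mu}$ interpolates the tree.

**Proof.** We work in the coordinates (1), absorbing the constant output change into $H$. Steps 1 and 2 find $H$ and $\mu$ for which the functionals

$$w\mapsto D^rw^j(0),\qquad 1\le j\le p,\quad 0\le r<\lambda_j, \tag{15}$$

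are independent on $\mathcal W_{H,\mu}$.

*Step 1: Integrator chains.* Suppose first that all $\ell_{j,r}$ vanish, and take $\mu=1$. Then $w^l(t)=\sum_s\beta_{l,s}t^s$, where the coefficients with $0\le s<\nu_l$ are free and all others are zero.

Go through the positions $(j,r)$ of (15) in lexicographic order, and assign a free coefficient to each:

- If $r<\nu_j$, assign $\beta_{j,r}$.
- If $r\ge\nu_j$, borrow the lexicographically first unassigned free coefficient $\beta_{l,s}$ with $l<j$.

The second choice is always possible. At that moment all free coefficients of $w^j$ are assigned, while fewer than $\lambda_1+\dots+\lambda_j\le\sigma_j$ are assigned in total.

Within each component, the assigned coefficients always form an initial segment. Those that row $j$ borrows from $w^l$ are consecutive and occupy a run of consecutive positions. The shift $e_{jl}=r-s$ is therefore constant along this run. It is positive because $r\ge\nu_j\ge\nu_l>s$. Define

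$$(Hw)^j=w^j+\sum_l t^{e_{jl}}w^l,$$

where $l$ ranges over the components from which row $j$ borrows.

The coefficient of $t^r$ in $(Hw)^j$ is $\beta_{j,r}+\sum_l\beta_{l,r-e_{jl}}$. For $r<\lambda_j$, one of these terms is the coefficient assigned to $(j,r)$. Every other term is zero or was assigned earlier:

- The term $\beta_{j,r}$ is zero if $r\ge\nu_j$.
- If $r$ precedes the run of $l$, then $r-e_{jl}$ is negative or indexes a coefficient assigned in an earlier row.
- If $r$ follows the run of $l$, then that run exhausted $w^l$, so $r-e_{jl}\ge\nu_l$.

The functionals (15) are thus triangular in the assigned coefficients, with nonzero diagonal. Hence they are independent.

*Step 2: General models.* The rescaled states $\mu^rx^{j,r}(\mu t)$ obey (1) with $\ell_{j,r}$ replaced by $\mu^{r+1}\ell_{j,r}$, and their output is $w(\mu t)$. Keep the matrix $H$ from Step 1. As linear forms in the rescaled initial state, the functionals (15) converge as $\mu\to0$ to those of Step 1. They are therefore independent for some $\mu\in(0,1]$, which we now fix.

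*Step 3: Interpolation.* Order each $\mathcal T_j$. Prescribing $w^j$ on $\mathcal T_j$ is equivalent to prescribing its divided differences on the first $r+1$ points, for $0\le r<\lambda_j$. As $\varepsilon\to0$, these functionals converge to $D^rw^j(0)/r!$. The linear map that they define on $\mathcal W_{H,\mu}$ therefore has a right inverse that stays bounded for small $\varepsilon$. The divided differences of $d_j$ have order less than $q$, so their absolute values are at most $(4/h_{j-1})^q\max|d_j|$. This proves (11). ■

**Theorem 1.** Let Assumption 2 hold. If $M\le\theta_0f$, then Problem FCCA is not solvable. This is true for every graph and all follower dynamics, even if $(S,R)$ is known in advance and camouflage is the only attack.

**Proof.** Set $m_0=1$ and

$$m_j=\min\{\theta_0,\ 2m_{j-1},\ 1+\sigma_j\},\qquad \lambda_j=m_j-m_{j-1}.$$

Then $0\le\lambda_j\le m_{j-1}$ and $\lambda_1+\dots+\lambda_j=m_j-1\le\sigma_j$. Unrolling the recursion gives

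$$m_p=\min\Big\{\theta_0,\ \min_{0\le j\le p}2^{p-j}(1+\sigma_j)\Big\}=\theta_0.$$

By Lemmas 5 and 6, some $\mathcal W_{H,\mu}$ has a $\theta_0$-trap, and hence so does $\mathcal W$. Since $\theta_0\le q$, Lemma 4 applies. ■

**Remark 3.** By (4), the stationary condition $M>pf$ is insufficient for every model with $q>p$. The attackers in the proof obey the leader dynamics exactly, so no comparison with the twin model can expose them. □

**Remark 4.** The partition into indistinguishable groups follows [4], [5]. Doubling once per output dimension is the phenomenon behind the optimality of $2^p$ in [10], [11]. The partial-sum condition in Lemma 6 resembles that of Rosenbrock's structure theorem [13]. What is new here is the construction of the obstruction within the trajectories of a prescribed linear system. □

### C. Design of the Double-Layer Protocol

**Theorem 2.** Let Assumptions 1–4 hold. If $M>\theta f$, then Problem FCCA is solvable by a protocol that has no prior knowledge of $(S,R)$.

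**Proof.** In this proof, $c$ denotes constants that depend only on the agent models and on fixed design choices.

*Step 1: Collecting records on the TL.* An out-neighbor of source $k$ converts a message $(S',R',x')$ received at time $t$ into the record $(k,S',R',e^{-S't}x')$. Each follower keeps one record per label and forwards its records whenever its links are available.

Fix $h>T_0\tau_a/(\tau_a-1)$. By Assumption 4, every open interval of length $h$ contains a time at which no link is denied. By Assumption 1, every follower therefore holds the true record of every genuine leader at time $T_1=Nh$.

Since $M>f$, the true $(S,R)$ is the only model that appears in more than $f$ records. Let $\xi_k$ be the recorded initial state of source $k$, or zero if its record is missing or names another model. Put $\hat x_k(t)=e^{St}\xi_k$. Then $\hat x_k=x_k$ for $k\in\mathcal L$.

From now on each follower works alone, and we omit its index. It constructs a reference $z$ and a feedforward pair with

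$$\dot x^*=Ax^*+Bu^*,\qquad Cx^*=z,\qquad t\ge T_1. \tag{16}$$

*Step 2: The case $\theta=q$.* Here $M+f>(q+1)f$. Lemma 1 with $g=f$ gives a point $\xi$, determined by the records, that lies in $\mathrm{co}\{x_k(0):k\in\mathcal L\}$. By Assumption 3, the regulator equations $A\Pi+B\Gamma=\Pi S$, $C\Pi=R$ are solvable [14, Theorem 1.9]. Set

$$z=Re^{St}\xi,\qquad x^*=\Pi e^{St}\xi,\qquad u^*=\Gamma e^{St}\xi.$$

Then (16) holds, $z(t)\in\mathcal H(t)$, and $\|\dot z\|\le\|RS\|\varrho$.

*Step 3: The case $\theta<q$.* Choose a minimizer $\mathcal V$ in (3), and put $d=\dim R\mathcal V$ and $u=q-\dim\mathcal V$. Observability gives $d\ge1$, and $M>(u+1)2^df$. Let $\pi:\mathbb R^q\to\mathbb R^q/\mathcal V$ be the quotient map.

Fix an integer $j\ge j_0:=\lceil T_1\rceil+2$. In the manner of trimming rules [15], discard $f$ labels with the largest values of $\|\hat x_k(j)\|$. Let $\mathcal S_j$ be the remaining $M$ labels and $r_j$ the largest remaining norm. Any $f+1$ labels include a genuine one, so $r_j\le\varrho(j)$.

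By Lemma 1 with $g=2^df$, there is $\bar x\in\mathbb R^q/\mathcal V$ such that the compact convex set

$$Q_G=\big\{x\in\mathrm{co}\{\hat x_k(j):k\in\mathcal S_j\setminus G\}:\ \pi x=\bar x\big\}$$

is nonempty whenever $G\subset\mathcal S_j$ and $|G|\le2^df$. Fix $x^\circ\in Q_\emptyset$.

Consider the pairs $(s,F)$ with $|s|\le2$, $F\subset\mathcal S_j$, and $|F|\le f$. Give them the pseudometric $|s-s'|$ and define

$$\Phi(s,F)=Re^{Ss}(Q_F-x^\circ).$$

Since $Q_F-x^\circ\subset\mathcal V$ and $\mathcal V$ is invariant, all these sets lie in the $d$-dimensional space $R\mathcal V$.

Given at most $2^d$ pairs, let $G$ be the union of their sets $F$ and take $x\in Q_G$. Then $Re^{Ss}(x-x^\circ)$ is a selection on those pairs with Lipschitz constant at most $c(1+r_j)$. Lemma 2 gives a global selection $\varphi$ with Lipschitz constant at most $\gamma c(1+r_j)$. Pairs with the same $s$ are at distance zero, so $\varphi$ depends only on $s$. Define

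$$z_j(j+s)=Re^{Ss}x^\circ+\varphi(s),\qquad |s|\le2.$$

Taking $F=\mathcal S_j\setminus\mathcal L$ shows that $z_j(t)\in\mathcal H(t)$. Moreover, $\mathrm{Lip}(z_j)\le c(1+\varrho(j))$.

Mollify $z_j$ to obtain a smooth $\bar z_j$ on $[j-1,j+1]$ with the same Lipschitz bound and $\|\bar z_j-z_j\|\le1$. Fix a smooth $\psi\ge0$, compactly supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\psi(t-j)=1$. Set

$$z(t)=\sum_{j\ge j_0}\psi(t-j)\bar z_j(t).$$

For $|t-j|\le1$ we have $\varrho(j)\le e^{\|S\|}\varrho(t)$ and $\|\bar z_j(t)\|\le1+\|R\|\varrho(t)$. Since $\mathcal H(t)$ is convex, it follows that

$$\operatorname{dist}(z(t),\mathcal H(t))\le1,\qquad \|\dot z(t)\|\le c(1+\varrho(t)),\qquad t\ge j_0. \tag{17}$$

By Assumption 3, $C(sI-A)^{-1}B$ has rank $p$ over the rational functions, so it has a rational right inverse. The reference $z$ is smooth, vanishes for $t\le T_1+1$, and is determined at time $T_1$. Let $u^*$ be the result of applying the right inverse to $z$, with its polynomial part acting by differentiation and its strictly proper part by convolution. With $x^*(T_1)=0$, this gives (16).

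*Step 4: Tracking on the CPL.* Choose $K$ such that $\bar A=A+BK$ is Hurwitz. Apply zero input before $T_1$. Afterwards, with $e=x-x^*$, apply the input $u^*+Ke-\hat\chi$, where $\hat\chi$ is the output of a standard disturbance observer:

$$\hat\chi=\eta+B^+e,\qquad \dot\eta=-B^+\bar Ae,\qquad \eta(T_1)=0.$$

For $v=B(\chi-\hat\chi)$, the identity $BB^+B=B$ gives

$$\dot e=\bar Ae+v,\qquad \dot v=-v+B\dot\chi.$$

This system is exponentially stable, and its input is bounded by $\|B\|\bar d$. Its state at $T_1$ is bounded in terms of $a$, uniformly over the attacks, because $\|\xi\|\le a$ in Step 2 and $x^*(T_1)=0$ in Step 3. Hence there is $T(a)\ge\lceil T_1\rceil+2$ such that $\|e\|+\|\dot e\|\le1+c\bar d$ for $t\ge T(a)$. Since $y=z+Ce$, (5) and (6) follow from Step 2 or from (17). ■

**Remark 5.** If $\theta=q$, the reference comes from one linear feasibility problem, and the follower state and net input are eventually $O(1+\varrho)$. If $\theta<q$, Step 3 is an existence argument. It bounds the output and its speed, but the feedforward input and internal state may grow faster for followers of higher relative degree or with unstable zeros. Both cases use the exactness of the leader model and of the TL messages. □

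**Remark 6.** The objective in [1] uses constant convex weights. Suppose that (5) is strengthened so that $y_i$ stays within $b$ of a constant convex combination of genuine outputs. Then the threshold is $M>qf$ for every model, with or without (6). Sufficiency follows from Steps 1, 2, and 4.

Necessity is the simplex argument of [4] in the state space. Run the attack of Lemma 4 with $\xi_0,\dots,\xi_q$ the vertices of a simplex. By observability, its facets would contain points within $O(b/\Lambda)$ of one another, which is impossible for large $\Lambda$. Thus, whenever $\theta<q$, time-varying weights need strictly fewer leaders than constant ones. □

### D. Exact Thresholds

**Theorem 3.** Let Assumptions 1–4 hold. In each of the following cases, Problem FCCA is solvable if and only if $M>\theta f$.

(a) $q\le2p$. Here $\theta=q$.

(b) $\nu_p-\nu_1\le1$. Here $\theta=\min\{q,2^p\}$.

(c) The axes are decoupled, that is, $S=\mathrm{blkdiag}(S_1,\dots,S_p)$ and $R=\mathrm{blkdiag}(R_1,\dots,R_p)$ with row vectors $R_j$. Here $\theta=\theta_0$, and the $\nu_j$ are the block sizes.

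(d) $p\le3$. Here $\theta=\min\{q,2^p\}$, with one exception: $\theta=6$ if $p=3$, $q\ge7$, and some invariant subspace $\mathcal V$ of codimension two has $\dim R\mathcal V=1$.

**Proof.** Sufficiency is Theorem 2. Theorems 1 and 2 together imply $\theta_0\le\theta$, and Theorem 1 gives necessity whenever $\theta\le\theta_0$.

(a) By (4), $\theta\le q\le\theta_0$.

(b) For $j\ge2$ we have $\nu_j\le1+\sigma_{j-1}$. Hence $2^{p-j}(1+\sigma_j)$ is nonincreasing for $1\le j\le p$, and its last value is $q+1$. Thus $\theta_0=\min\{q,2^p\}\ge\theta$.

(c) The sum of the $p-j$ largest blocks is an invariant subspace with codimension $\sigma_j$ and $\dim R\mathcal V=p-j$. Hence $\theta\le\theta_0$.

(d) Formula (2) gives $\theta_0=\min\{q,2^p\}\ge\theta$ unless

$$p=3,\qquad \nu_1=\nu_2=1,\qquad q\ge7. \tag{18}$$

In the stated exception, (3) and (4) give $\theta\le6\le\theta_0$. It remains to treat (18) when no exceptional subspace exists. We show that $\mathcal W$ then has a $\min\{q,8\}$-trap. By Lemma 4, Theorem 2, and (4), this proves both necessity and $\theta=\min\{q,8\}$.

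In (1), at least one of $\ell_{1,0}$ and $\ell_{2,0}$ involves $y^3$, since otherwise $\{y^1=y^2=0\}$ would be an exceptional subspace. After exchanging the first two outputs if necessary, suppose that $\ell_{2,0}$ does. Take $\ell_{2,0}(y)$ as the new third output. This is a constant invertible output change, after which every trajectory satisfies $Dw^2=w^3$.

Recall that $\nu_3=q-2\ge5$. For $r\le4$, (1) shows that $D^rw^3$ is a nonzero multiple of $x^{3,r}$ plus a combination of $x^{1,0},x^{2,0},x^{3,0},\dots,x^{3,r-1}$. Hence the seven functionals

$$w^1(0),\qquad w^2(0),\qquad D^rw^3(0)\quad(0\le r\le4) \tag{19}$$

are independent.

Consider the tree with $\lambda=(1,2,4)$. Its time sets are

$$\mathcal T_1=\{0\},\qquad \mathcal T_2=\{0,h_1\},\qquad \mathcal T_3=\{0,h_2,h_1,h_1+h_2\}.$$

Let $P$ be the polynomial of degree at most three that agrees with $w^3$ on $\mathcal T_3$, and define

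$$I_\varepsilon(w)=h_1^{-5}\int_0^{h_1}(w^3-P)\,dt=h_1^{-5}\Big(w^2(h_1)-w^2(0)-\int_0^{h_1}P\,dt\Big). \tag{20}$$

As $\varepsilon\to0$ we have $h_2/h_1\to0$, and the interpolation remainder formula gives

$$I_\varepsilon(w)\to\frac{D^4w^3(0)}{4!}\int_0^1s^2(s-1)^2\,ds=\frac{D^4w^3(0)}{720}.$$

The interpolation conditions in (11) are equivalent to prescribing $w^1(0)$, $w^2(0)$, the four divided differences of $w^3$ on $\mathcal T_3$, and $I_\varepsilon(w)$. These seven functionals converge to nonzero multiples of (19), so they have a right inverse that is bounded for small $\varepsilon$.

The prescribed divided differences are at most $ch_2^{-3}\max|d_3|$ in absolute value, and so is $P$ on $[0,h_1]$. By (20), the prescribed value of $|I_\varepsilon|$ is at most

$$2h_1^{-5}\max|d_2|+ch_1^{-4}h_2^{-3}\max|d_3|.$$

Since $h_2\le h_1\le1$ and $q\ge7$, the bound in (11) follows. Omitting one point of $\mathcal T_3$ gives (11) for $\lambda=(1,2,3)$ as well. Lemma 5 now provides both an 8-trap and a 7-trap. ■

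**Remark 7.** Case (b) holds whenever the first $q$ rows of $\mathrm{col}(R,RS,RS^2,\dots)$ are independent. This fails only on a proper algebraic set of pairs $(S,R)$, so $M>\min\{q,2^p\}f$ is the generic threshold. □

## V. Examples

In this section, the network and the attacks are assumed to satisfy Assumptions 1 and 4.

### A. Example 1

The first leader model in [1] has $q=p=2$, so $\theta=2$. Its three leaders suffice against one camouflage attacker on the TL, but not against two.

The aerial vehicle leaders in [1, Example 2] obey $\ddot y=-0.6y$ in $\mathbb R^3$. Thus $q=6$, $p=3$, and $\theta=6$. The followers there are controllable and have no finite zeros, so Assumption 3 holds. By Theorem 3(a), Problem FCCA is solvable exactly when $M\ge6f+1$. The stationary count $M\ge3f+1$ underestimates this by nearly a factor of two.

### B. Example 2

The observability indices alone do not determine the threshold. Take $p=3$, $q=8$, and followers that satisfy Assumption 3.

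For decoupled axes of orders $1$, $1$, and $6$, Theorem 3(c) gives $\theta=6$. Constant weights would require $M>8f$ by Remark 6.

Now let $y=(\varphi,\dot\varphi,\ddot\varphi)$, where $\varphi$ is an arbitrary sum of sinusoids at four fixed distinct positive frequencies. The indices are again $(1,1,6)$. Every invariant subspace of codimension two retains three frequencies, and $R$ maps it onto $\mathbb R^3$. Theorem 3(d) therefore gives $\theta=8$.

## VI. Conclusions

This paper has measured the cost of allowing camouflage attackers into the TL when followers must have finite gain. Under Assumptions 1–4, $M>\theta_0f$ is necessary and $M>\theta f$ is sufficient. The latter condition is exact for models with at most three outputs, models with $q\le2p$, models with decoupled axes, and generic models. In particular, the stationary condition $M>pf$ suffices only when the output determines the whole leader state. For coupled models with $p\ge4$, $q>2p$, and unbalanced indices, the two bounds can differ, and we have not determined whether $\theta$ is always the threshold.
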